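\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\def\bA{\bm{A}} \def\tA{\widetilde{\bm{A}}} \def\bB{\bm{B}}
\def\bD{\bm{\Delta}} \def\bE{\bm{E}} \def\bI{\bm{I}}
\def\bM{\bm{M}} \def\bP{\bm{P}} \def\bW{\bm{W}} \def\bo{\bm{1}}
\def\bu{\bm{u}} \def\bv{\bm{v}} \def\bw{\bm{w}}
\def\bx{\bm{x}} \def\by{\bm{y}} \def\bz{\bm{z}}
\def\mS{\mathcal{S}} \def\mT{\mathcal{T}}
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\Q{\mathbb{Q}}

\title{A Short Proof of Exact Community Recovery over Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge of a signed graph records either affinity or hostility between two
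nodes. Wang, Wang, and So (2022) showed that in the signed stochastic block
model with two equal communities, $\mathcal{O}(\log n/\log\log n)$ power
iterations and generalized power iterations recover the communities exactly,
down to the information-theoretic limit. We give a short, self-contained proof
of their theorem. It consists of three Chernoff bounds and three inequalities
from elementary linear algebra. It uses no eigenvector perturbation theory and
quotes no bound on the norm of a random matrix. Separately, we treat equality
in the threshold condition, which the original statement includes but its proof
does not cover. There the algorithm still succeeds with probability tending to
one, but the stated polynomial rate is impossible for any estimator.
\end{abstract}

\section{INTRODUCTION}

Signed graphs describe networks in which both friendship and enmity are
observed. When such a network has two camps, positive edges tend to stay inside
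a camp and negative edges tend to join different camps. The signed stochastic
block model (SSBM) is a random graph with this tendency, and exact recovery is
the task of finding both camps without a single mistake.

\citet{wws} solved this task with a two-stage algorithm. It runs power
iterations (PIs) from a random vector, and then generalized power iterations
(GPIs), in which every entry is rounded to its sign. In this paper, we reprove
their main theorem for the same algorithm, with the same threshold and the same
order of iteration count.

\subsection{Related Works}

The threshold for exact recovery was found by \citet{abh} and \citet{mns} for
unsigned graphs, and by \citet{jl} and \citet{yp} for labeled graphs. The
two-stage algorithm and its analysis originate in the unsigned work of
\citet{wzs20}; see also \citet{wzs22}.

The proof of \citet{wws} follows that work. It quotes the sharp bound of
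\citet[Theorem 5.2]{lr} on the norm of a centered adjacency matrix, which rests
on the net and discrepancy argument of \citet{fks} and \citet{fo}. It then
proves concentration of a regularization parameter, separates the eigenvalues
by Weyl's inequality, locates the leading eigenvector by the Davis--Kahan
theorem, and shows that the PIs converge to it. The GPIs are handled by a
contraction estimate and a separate one-step convergence result. Other sharp
analyses use semidefinite duality \citep{hwx} or leave-one-out arguments
\citep{afwz,zhou}, and concern different algorithms. The recent analysis of
projected power iterations for permutations by \citet{hl} also quotes the bound
of Lei and Rinaldo.

Several of our ideas have precedents. Lemma~\ref{lem:levels} is a variant of
the converse to the expander mixing lemma of \citet[Lemma 3.3]{bl}, and borrows
their split into near and far level sets. Proposition~\ref{prop:pi} is in the
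spirit of the gap-free analyses of the power method by \citet{kw} and
\citet{hmt}. Lemma~\ref{lem:margin} is the Chernoff computation of
\citet[Lemma 4]{wws}, which we repeat in full. Counting wrong signs by a squared
norm, as in Proposition~\ref{prop:gpi}, is standard \citep{wzs20,gz}. Reducing
exact recovery to vertex margins and an operator norm is also a familiar plan
\citep{hwx,mabb}.

\subsection{Main Contributions}

The simplification comes from the first three points below.

\noindent(1) We show that the sharp norm bound is unnecessary. Any saving of a
power of $\log n$ gives $\mathcal{O}(\log n/\log\log n)$ iterations, and we
prove the bound $\mathcal{O}(\log^{3/4}n)$ from scratch by two union bounds and
one integral. The regularization parameter needs no estimate of its own.

\noindent(2) We compare the PIs directly with the ground truth, using the fact
that their normalizing factors increase. This replaces the spectral gap, Weyl's
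inequality, the Davis--Kahan theorem, and convergence to an eigenvector.

\noindent(3) We expand each GPI around the nearest multiple of the ground truth.
The signal then drops out of the error term, and one linear inequality gives
both contraction and termination.

\noindent(4) We correct the statement at equality in the threshold condition.
This part is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bI$ for the
identity, $\bo$ for the all-one vector, and $\bE=\bo\bo^\top$. The map $\sgn$
acts entrywise, with $\sgn(0)=1$. The set $\mS_s$ consists of the vectors in
$\{0,1,-1\}^n$ with at most $s$ nonzero entries. We put $L=\log n$. Throughout,
$n$ is even and sufficiently large, and implied constants depend only on the
model parameters.

\section{PRELIMINARIES AND MAIN RESULTS}

We recall the model and the algorithm, and then state the recovery guarantee.

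\subsection{Signed Stochastic Block Model}

\begin{assumption}\label{ass}
The constants $\alpha^+>\beta^+>0$ and $\beta^->\alpha^->0$ are fixed, and
$p^\pm=\alpha^\pm L/n$, $q^\pm=\beta^\pm L/n$. The ground truth
$\bx^*\in\{1,-1\}^n$ satisfies $\bo^\top\bx^*=0$. The adjacency matrix $\bA$ is
symmetric, with zero diagonal and independent entries $A_{ij}\in\{0,1,-1\}$ for
$i<j$. The probability that $A_{ij}=\pm1$ is $p^\pm$ if $x_i^*=x_j^*$, and
$q^\pm$ otherwise.
\end{assumption}

The information-theoretic limit is $J=2$, where
\[
J=(\sqrt{\alpha^+}-\sqrt{\beta^+})^2+(\sqrt{\alpha^-}-\sqrt{\beta^-})^2 .
\]

\subsection{Optimization Algorithm and Its Recovery Guarantee}

Let $\bA^+$ and $\bA^-$ be the $0/1$ adjacency matrices of the positive and the
negative edges, and set
\[
\xi=\frac{\log(\beta^-/\alpha^-)}{\log(\alpha^+/\beta^+)},\qquad
\tA=\bA^+-\xi\bA^-,\qquad
\rho=\frac{\bo^\top\tA\bo}{n^2},\qquad
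\bW=\tA-\rho\bE .
\]

\begin{algorithm}[h]
\caption{The two-stage method of \citet{wws}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\by^0$ uniformly from the unit sphere, independently of $\bA$.
\STATE For $t=1,\dots,T_1$, set $\by^t=\bW\by^{t-1}/\|\bW\by^{t-1}\|$.
\STATE Set $\bx^0=\sqrt n\,\by^{T_1}$.
\STATE For $t=1,\dots,T_2$, set $\bx^t=\sgn(\bW\bx^{t-1})$. Output $\bx^{T_2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $J>2$ and $T_1,T_2\ge5\log n/\log\log n$. Then
Algorithm~\ref{alg} outputs $\bx^*$ or $-\bx^*$ with probability at least
$1-n^{-\Omega(1)}$.
\end{theorem}

\begin{corollary}\label{cor:time}
Under Assumption~\ref{ass} with $J>2$, Algorithm~\ref{alg} with
$T_1=T_2=\lceil5\log n/\log\log n\rceil$ achieves exact recovery in
$\mathcal{O}(n\log^2n/\log\log n)$ time with probability at least
$1-n^{-\Omega(1)}$.
\end{corollary}

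Theorem 1 of \citet{wws} is printed with $J\ge2$. However, the proof of their
Lemma 4 chooses a positive constant below a multiple of $J-2$, and so requires
$J>2$. The next result shows that the printed statement is false at $J=2$, and
that it becomes true there with a weaker probability bound.

\begin{theorem}\label{thm:boundary}
Under Assumption~\ref{ass}, let $J=2$.\\
(i) If $T_1,T_2\ge5\log n/\log\log n$, then Algorithm~\ref{alg} outputs $\bx^*$
or $-\bx^*$ with probability $1-\mathcal{O}((\log n)^{-1/2})$.\\
(ii) For any $T_1,T_2$, Algorithm~\ref{alg} fails with probability at least
$n^{-o(1)}$. So does every estimator if $\bx^*$ is a uniformly random balanced
vector.
\end{theorem}

\section{PROOFS OF MAIN RESULTS}

This section states the five ingredients of Theorem~\ref{thm:main}. The complete
proof is in Sections~\ref{app:noise}--\ref{app:main} of the supplementary
material. We assume throughout that Assumption~\ref{ass} holds and $J\ge2$.
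Define the \emph{margins} $m_i$ and the \emph{noise level} $\eta$ by
\[
m_i=x_i^*(\bW\bx^*)_i,\qquad
\eta=\|\bW\bP\|=\|\bP\bW\|,\qquad\text{where }\
\bP=\bI-\bx^*\bx^{*\top}/n .
\]
Neither changes when $\bx^*$ is replaced by $-\bx^*$. We also put
\[
K=\max\{1,\xi\},\qquad d=(\alpha^++\alpha^-+\beta^++\beta^-)L\ge2L .
\]
Thus each entry of $\tA$ has modulus at most $K$ and is nonzero with probability
at most $d/n$.

\subsection{Estimation of the Noise Level and the Margins}\label{sec:noise}

The first lemma bounds a spectral norm by testing the matrix on sign vectors
only.

\begin{lemma}\label{lem:levels}
Let $\bM$ be symmetric, and let $D,\sigma>0$. Suppose that
$\sum_j|M_{ij}|\le D$ for all $i$, and that $|\bu^\top\bM\bv|\le\sigma s$ for all
$1\le s\le n$ and $\bu,\bv\in\mS_s$. Then $\|\bM\|\le2\sqrt{\sigma D}$.
\end{lemma}

Both hypotheses can be checked by a union bound, with $D=\mathcal{O}(d)$ and
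$\sigma=\mathcal{O}(\sqrt d)$. This gives the following estimate.

\begin{lemma}\label{lem:noise}
Let $b=(p^+-q^++\xi(q^--p^-))/2$. With probability at least $1-2/n$, all degrees
are at most $3d$ and
\[
\eta\le\|\bW-b\,\bx^*\bx^{*\top}\|\le32Kd^{3/4}.
\]
\end{lemma}

The threshold enters through the margins.

\begin{lemma}\label{lem:margin}
Let $\theta=\frac12\log(\alpha^+/\beta^+)$. Then
$\E e^{-\theta m_i}\le2n^{-J/2}$ for every $i$.
\end{lemma}

\subsection{Analysis of the Power Iterations}\label{sec:pi}

The next proposition holds for any fixed symmetric $\bW\ne\bm0$.

\begin{proposition}\label{prop:pi}
With probability at least $1-n^{-1/2}$ over $\by^0$, for all $T\ge1$,
\[
\min_\pm\|\sqrt n\,\by^T\pm\bx^*\|\le\sqrt{2n}\;n^{1/T}\,\frac{\eta}{\|\bW\|}.
\]
\end{proposition}

\subsection{Analysis of the Generalized Power Iterations}\label{sec:gpi}

The last ingredient is deterministic. For Theorem~\ref{thm:main}, only the case
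$k=0$ is needed.

\begin{proposition}\label{prop:gpi}
Let $h>0$, and let $k$ be the number of nodes with $m_i<h$. If
$\bx\in\mathbb{R}^n$ satisfies $\|\bx-\bx^*\|\le\sqrt n/2$, then
\[
\|\sgn(\bW\bx)-\bx^*\|^2\le4k+(4\eta/h)^2\|\bx-\bx^*\|^2 .
\]
The same holds with $-\bx^*$ in place of $\bx^*$.
\end{proposition}

When $J>2$, all margins exceed some $h$ of order $L$, so that
$\eta/h=\mathcal{O}(L^{-1/4})$. The PIs then reach the ball in
Proposition~\ref{prop:gpi}, and each GPI divides the error by a power of $L$.

\section{CONCLUSION}

The recovery guarantee for the two-stage method follows from one fact: the noise
level is smaller than every margin by a power of $\log n$. Elementary arguments
establish this fact and turn it into convergence of both stages. Giving up the
sharp norm bound costs only a constant factor in the iteration count.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

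\section{Proofs in Section \ref{sec:noise}}\label{app:noise}

\subsection{Proof of Lemma \ref{lem:levels}}

\begin{proof}
Let $\bz$ be a unit vector. For $r>0$, let $\bu_r$ have $i$-th entry $\sgn(z_i)$
if $|z_i|>r$ and $0$ otherwise, and let $N(r)$ count its nonzero entries. Then
$\bz=\int_0^\infty\bu_r\,dr$ and $\int_0^\infty2rN(r)\,dr=1$. For $r<t$, the two
hypotheses give
\[
|\bu_r^\top\bM\bu_t|\le\min\{\sigma N(r),\,DN(t)\}.
\]
Put $R=\sqrt{D/\sigma}$. Using the first bound when $t\le Rr$ and the second
when $r<t/R$, we get
\[
|\bz^\top\bM\bz|\le2\iint_{r<t}|\bu_r^\top\bM\bu_t|\,dr\,dt
\le2\int_0^\infty\sigma N(r)\,Rr\,dr+2\int_0^\infty DN(t)\,\frac tR\,dt
=2\sqrt{\sigma D}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
We apply Lemma~\ref{lem:levels} to $\bD=\tA-\E\tA$.

\emph{Row sums.} The degree of node $i$ satisfies $\E e^{\deg i}\le e^{(e-1)d}$,
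so it exceeds $3d$ with probability at most $e^{(e-4)d}\le n^{-2}$. Hence, with
probability at least $1-1/n$, all degrees are at most $3d$, and we may take
$D=4Kd$.

\emph{Sign vectors.} Fix $\bu,\bv\in\mS_s$. Then
\[
\frac{\bu^\top\bD\bv}{2K}=\sum_{i<j}(X_{ij}-\E X_{ij}),\qquad
X_{ij}=\frac{(u_iv_j+u_jv_i)\widetilde A_{ij}}{2K}.
\]
The $X_{ij}$ are independent, and all but at most $s^2$ of them vanish
identically. Each has modulus at most $1$ and is nonzero with probability at
most $d/n$. So for $\tau>0$,
\[
\log\E e^{\tau(X_{ij}-\E X_{ij})}\le\E\bigl(e^{\tau X_{ij}}-1-\tau X_{ij}\bigr)
\le\frac dn\cdot\frac{\tau^2e^\tau}2 .
\]
Put $\ell=\log(en/s)\ge1$, so that $s/n=e^{1-\ell}$. For $\lambda\ge2$, Markov's
inequality with $\tau=\ell/\lambda\le\ell/2$ gives
\begin{equation}\label{eq:tail}
\P(\bu^\top\bD\bv>14K\lambda s)\le
\exp\Bigl(-7s\ell+s\ell\cdot\frac d{\lambda^2}\cdot\frac\ell2e^{1-\ell/2}\Bigr).
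\end{equation}
Take $\lambda=\sqrt d$. Since $te^{1-t}\le1$ for all $t$, the right side is at
most $e^{-6s\ell}$. Moreover, $|\mS_s|\le2^s(en/s)^s\le e^{2s\ell}$, and
$s\ell\ge\log n$ because $s\log(en/s)$ increases on $[1,n]$. The union bound
over $s,\bu,\bv$ therefore costs at most $\sum_se^{-2s\ell}\le1/n$. As
$\mS_s=-\mS_s$, we may take $\sigma=14K\sqrt d$.

Lemma~\ref{lem:levels} now gives $\|\bD\|\le15Kd^{3/4}$. Define $a$ by
$a+b=p^+-\xi p^-$. Then $a-b=q^+-\xi q^-$, and so
\[
\tA=a\bE+b\,\bx^*\bx^{*\top}+\bB,\qquad
\bB=\bD-(a+b)\bI,\qquad\|\bB\|\le16Kd^{3/4}.
\]
Since $\bo^\top\bx^*=0$, we have $\rho=a+\bo^\top\bB\bo/n^2$. Hence
$\bW-b\,\bx^*\bx^{*\top}=\bB-(\bo^\top\bB\bo/n^2)\bE$, which has norm at most
$2\|\bB\|$. Finally, $\bW\bP=(\bW-b\,\bx^*\bx^{*\top})\bP$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:margin}}

\begin{proof}
Since $\bE\bx^*=\bm0$, the margin $m_i=\sum_{j\ne i}x_i^*x_j^*\widetilde A_{ij}$
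is a sum of independent terms. Put
$g=\sqrt{\alpha^+\beta^+}+\sqrt{\alpha^-\beta^-}$. From
$e^\theta=\sqrt{\alpha^+/\beta^+}$ and $e^{\theta\xi}=\sqrt{\beta^-/\alpha^-}$,
we find that $\E\exp(-\theta x_i^*x_j^*\widetilde A_{ij})$ equals
\[
f_1=1+(g-\alpha^+-\alpha^-)L/n\qquad\text{or}\qquad
f_2=1+(g-\beta^+-\beta^-)L/n,
\]
according as $x_j^*=x_i^*$ or not. Since $f_1\to1$ and $f_1f_2\le e^{-JL/n}$, we
get $\E e^{-\theta m_i}=f_1^{n/2-1}f_2^{n/2}\le2n^{-J/2}$.
\end{proof}

\section{Proof in Section \ref{sec:pi}}

\begin{proof}[Proof of Proposition \ref{prop:pi}]
Let $\bw$ be a unit vector with $\bW\bw=\pm\|\bW\|\bw$. The density of
$\bw^\top\by^0$ is at most
$\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))\le\sqrt n/2$. Thus
$|\bw^\top\by^0|\ge1/n$ with probability at least $1-n^{-1/2}$, and then all
$\by^t$ are well defined.

The normalizing factors $r_t=\|\bW\by^{t-1}\|$ are nondecreasing, because
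$r_t=\langle\bW\by^t,\by^{t-1}\rangle\le r_{t+1}$. Therefore
\[
(r_T)^T\ge r_1\cdots r_T=\|\bW^T\by^0\|\ge\|\bW\|^T/n,
\qquad\text{and so}\qquad
\|\bP\by^T\|=\frac{\|\bP\bW\by^{T-1}\|}{r_T}\le n^{1/T}\frac\eta{\|\bW\|}.
\]
With $c=|\langle\by^T,\bx^*\rangle|/\sqrt n\in[0,1]$, we conclude from
$\min_\pm\|\sqrt n\,\by^T\pm\bx^*\|^2=2n(1-c)\le2n(1-c^2)=2n\|\bP\by^T\|^2$.
\end{proof}

\section{Proof in Section \ref{sec:gpi}}

\begin{proof}[Proof of Proposition \ref{prop:gpi}]
Write $\bx=c\bx^*+\bP\bx$, where
$c=1+\langle\bx-\bx^*,\bx^*\rangle/n\ge1/2$. If $m_i\ge h$ and
$\sgn(\bW\bx)_i\ne x_i^*$, then
\[
0\ge x_i^*(\bW\bx)_i=cm_i+x_i^*(\bW\bP\bx)_i,
\]
so $|(\bW\bP\bx)_i|\ge h/2$. Since $\|\bW\bP\bx\|\le\eta\|\bx-\bx^*\|$, at most
$(2\eta/h)^2\|\bx-\bx^*\|^2$ such nodes exist. At most $k$ other nodes are
wrong, and each wrong node adds $4$ to the squared distance. The argument
applies equally to $-\bx^*$.
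\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:time}}
\label{app:main}

\begin{proof}
Put $h=(J-2)L/(4\theta)$. By Lemma~\ref{lem:margin},
\[
\P(\min_im_i<h)\le ne^{\theta h}\cdot2n^{-J/2}=2n^{-(J-2)/4}.
\]
So, except with probability $2n^{-(J-2)/4}+2/n+n^{-1/2}$, all margins are at
least $h$ and the conclusions of Lemma~\ref{lem:noise} and
Proposition~\ref{prop:pi} hold. On this event,
\[
\|\bW\|\ge\bx^{*\top}\bW\bx^*/n\ge h,\qquad
4\eta/h=\mathcal{O}(L^{-1/4})\le L^{-1/5}.
\]
The bound on $T_1,T_2$ says that $n^{1/T_1},n^{1/T_2}\le L^{1/5}$. After
replacing $\bx^*$ by $-\bx^*$ if necessary, Proposition~\ref{prop:pi} gives
$\|\bx^0-\bx^*\|\le\sqrt{2n}/4\le\sqrt n/2$. Applying
Proposition~\ref{prop:gpi} repeatedly with $k=0$ gives
\[
\|\bx^{T_2}-\bx^*\|\le L^{-T_2/5}\sqrt n/2\le1/(2\sqrt n).
\]
Distinct vectors in $\{1,-1\}^n$ are at distance at least $2$, so
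$\bx^{T_2}=\bx^*$.

On the same event, all degrees are at most $3d$. Each product
$\bW\bx=\tA\bx-\rho(\bo^\top\bx)\bo$ thus costs $\mathcal{O}(n\log n)$
operations, which proves the corollary.
\end{proof}

\section{Proof of Theorem \ref{thm:boundary} (Equality in the Threshold)}

Here $J=2$. Recovery at the threshold is due to an extra factor $L^{-1/2}$ in
the tail of a margin, as in the unsigned result of \citet{mns}. The last step of
(i) is an expansion argument of the kind used by \citet{ss}. The use of small
test sets in (ii) follows \citet{abh}.

\begin{proof}[Proof of (i)]
Put $h=L^{7/8}$ and $H=120K$. With probability $1-\mathcal{O}(L^{-1/2})$, the
conclusions of Lemma~\ref{lem:noise} and Proposition~\ref{prop:pi} hold together
with the following three facts.

(a) \emph{The number $k$ of nodes with $m_i<h$ is at most $e^{2\theta h}$.}
Indeed, $\E k\le2e^{\theta h}$ by Lemma~\ref{lem:margin}, and Markov's
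inequality applies.

(b) \emph{For $s\le\sqrt n$ and $\bu,\bv\in\mS_s$, we have
$|\bu^\top\bW\bv|\le30Ks$.} For these $s$ we have $\ell\ge L/2$, so the right
side of \eqref{eq:tail} is at most $e^{-6s\ell}$ already for $\lambda=2$. The
same union bound gives $|\bu^\top\bD\bv|\le28Ks$. By the degree bound, the
entries of $\bW-\bD=\E\tA-\rho\bE$ have modulus at most $4Kd/n$. They contribute
at most $4Kds^2/n\le2Ks$.

(c) \emph{All margins are at least $H$.} Fix $i$, and let $\Q$ have density
proportional to $e^{-\theta m_i}$ with respect to $\P$. Under $\Q$, the terms of
$m_i$ are still independent and bounded by $K$. Each is nonzero with probability
$\Theta(L/n)$, so their sum has variance $V=\Theta(L)$. By the Berry--Esseen
theorem \citep[Section XVI.5]{feller}, the distribution function of such a sum
is uniformly within $\mathcal{O}(K/\sqrt V)$ of the normal one with the same
mean and variance. Hence $m_i$ lies in any given unit interval with
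$\Q$-probability $\mathcal{O}(L^{-1/2})$, and
\[
\P(m_i<H)=\E[e^{-\theta m_i}]\;\E_{\Q}[e^{\theta m_i};\,m_i<H]
\le\frac2n\sum_{j\ge0}e^{\theta(H-j)}\,\mathcal{O}(L^{-1/2})
=\mathcal{O}(n^{-1}L^{-1/2}).
\]
A union bound over $i$ gives (c).

We now follow the iterates. Lemma~\ref{lem:noise} gives
$\|\bW\|\ge bn-32Kd^{3/4}=\Omega(L)$. By Proposition~\ref{prop:pi}, after a sign
change if necessary,
$\|\bx^0-\bx^*\|=\mathcal{O}(\sqrt n\,L^{1/5-1/4})\le\sqrt n/2$. Also
$(4\eta/h)^2=\mathcal{O}(L^{-1/4})\le L^{-2/9}\le1/2$, and $k\le n^{o(1)}$ by
(a). By induction, Proposition~\ref{prop:gpi} applies at every step and yields
\[
\|\bx^t-\bx^*\|^2\le8k+L^{-2t/9}\,n/4 .
\]
For $t\ge t_0=\lceil4.5L/\log L\rceil$, the number $s_t$ of wrong entries of
$\bx^t$ is therefore at most $2k\le\sqrt n$.

For such $t$, put $\bu^t=(\bx^*-\bx^t)/2\in\mS_{s_t}$. At each wrong entry $i$
of $\bx^{t+1}$ we have $x_i^*(\bW\bx^t)_i\le0$, that is,
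$m_i\le2x_i^*(\bW\bu^t)_i$. Summing over these $i$ and using (b) and (c), we get
\[
120Ks_{t+1}\le2(\bu^{t+1})^\top\bW\bu^t\le60K\max\{s_t,s_{t+1}\}.
\]
Thus $s_{t+1}\le s_t/2$. By (a), $s_t$ vanishes from step $t_0+\mathcal{O}(h)$
onward, and $t_0+\mathcal{O}(h)\le5L/\log L$.
\end{proof}

\begin{proof}[Proof of (ii)]
Algorithm~\ref{alg} commutes with relabeling the nodes, so its failure
probability is the same for every $\bx^*$. We may therefore take $\bx^*$ uniform
and consider any estimator. Let $\mT$ be the event that some balanced
$\bx'\ne\pm\bx^*$ gives $\bA$ the same likelihood as $\bx^*$. Given $\bA$ and
the output, if the output ties with another partition, then the two have equal
posterior probability. Hence $\P(\text{success and }\mT)\le\P(\text{failure})$,
and so $\P(\text{failure})\ge\P(\mT)/2$.

To bound $\P(\mT)$, fix $\bx^*$. Choose $r=\lfloor n/L^2\rfloor$ nodes from each
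community, and let $U$ be the set of all $2r$ nodes. Put
$\nu^\pm=\lfloor\sqrt{\alpha^\pm\beta^\pm}\,L/2\rfloor$. Call $i\in U$
\emph{neutral} if, in each of the two communities, it has exactly $\nu^+$
positive and $\nu^-$ negative neighbors outside $U$. These events are
independent. By Stirling's formula applied to two trinomial probabilities, each
has probability
\[
n^{o(1)}\prod_\pm e^{-(\alpha^\pm+\beta^\pm)L/2}
\Bigl(\frac{e\alpha^\pm L}{2\nu^\pm}\cdot
\frac{e\beta^\pm L}{2\nu^\pm}\Bigr)^{\nu^\pm}
=n^{-J/2+o(1)}=n^{-1+o(1)}.
\]
As $r=n^{1-o(1)}$, both communities contain a neutral node with probability at
least $n^{-o(1)}$. Take the first one in each. This choice is independent of the
edges inside $U$. So, with conditional probability at least $1-4rd/n=1-o(1)$,
neither node has a neighbor in $U$. Exchanging the two nodes then preserves the
numbers of positive and negative edges within and across communities, and hence
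the likelihood. Thus $\P(\mT)\ge n^{-o(1)}$.
\end{proof}

\end{document}
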